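\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\begin{frontmatter}
\title{Round-Optimal Decentralized Quantile Regression for Feature-Distributed Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many communication rounds quantile regression needs to reach centralized accuracy when the $p$ features of $n$ samples are split over a network of diameter $D$, and each link carries $n$ numbers per round. The guarantee of Xiao et al.\ (2025) has a decay factor bounded away from zero, so it requires at least logarithmically many rounds. We give a Newton-type algorithm, \texttt{DN-qr}, whose decay factor is of order $p/\sqrt{nD}+\{(p+\log n)/n\}^{1/3}$. It needs only $O(D)$ rounds when $p^2\le n^{1-\epsilon}D$. We also prove a lower bound for all interactive protocols and all communication budgets. For any fixed network with equal blocks and $p\asymp n^a$, the optimal number of rounds is of order $D/(1-2a)$ if $a<1/2$, of order $D\log n/\log\log n$ if $a=1/2$, and of order $D\log(n/p)$ if $1/2<a<1$. For Star, Line and Circle networks of any size, the two bounds match outside a polylogarithmic window.
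\end{abstract}
\end{frontmatter}

\section{Introduction}

When a dataset cannot be pooled, the time needed to fit a model is often dominated by the time that machines spend waiting for one another. In a decentralized network, information advances by one edge per round. An algorithm that must cross the network many times is therefore slow, however cheap its local computations are.

How often the network must be crossed depends on how the data are divided. With sample-distributed data, each machine can estimate the whole Hessian of the risk. Newton-type corrections then reach centralized accuracy after a bounded number of exchanges, provided that the local samples are large enough \citep{Jordan2019,Chen2019,Tan2022}. With feature-distributed data, each machine sees only a diagonal block of the Hessian. The off-diagonal blocks describe the dependence between machines and are visible to none of them.

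Existing guarantees for distributed features accordingly involve logarithmically many iterations. \cite{Yarmoshik2024} solve smooth, strongly convex problems with coupled constraints, including vertical federated learning, to accuracy $\epsilon$ in $O(\sqrt{\kappa}\log(1/\epsilon))$ rounds. Here $\kappa$ is the product of the condition numbers of the objective, the constraints and the network. They show that this is optimal in the worst case among first-order methods; see also \cite{ChenLuo2017}. \cite{ChenZhang2026} reach the lasso rate in $O(\log n)$ exchanges with a server and characterize the total number of bits. Bit counts have also been studied for worst-case $\ell_p$ regression \citep{Li2023} and for estimating correlations and covariances \citep{Hadar2019,Rahmani2025}. These results do not determine the number of rounds needed for statistical precision.

We address this question for the quantile regression (QR) model of \cite{Koenker1978}. The observations are i.i.d.\ and satisfy
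\begin{equation}\label{model}
y_i=\sum_{j=1}^m x_{ij}^\top\beta_{0,j}+\varepsilon_i=x_i^\top\beta_0+\varepsilon_i,\qquad \Prob(\varepsilon_i\le0\mid x_i)=\tau,\qquad i=1,\dots,n.
\end{equation}
Machine $j$ stores the responses and the vectors $x_{ij}\in\mathbb R^{p_j}$. Write $p=\sum_jp_j$ and $\bar p=p+\log n$. The closest work is that of \cite{Xiao2025}, whose \texttt{DSG-cqr} algorithm sends an $n$-vector along each edge in each round. Their Theorem 1 bounds the error after $T$ iterations by $\rho^T$ plus a statistical term of order $\sqrt{\bar p/n}$ and a smoothing bias, with
$$\rho=\max\{1-c_1\eta,\ \alpha^{\kappa_0}(1+c_2\eta m)\}.$$
Here $\eta$ is the step size, $\kappa_0$ is the number of rounds per iteration, and $1-\alpha$ is the spectral gap of the mixing matrix. Their restriction on $\eta$ keeps $\rho$ away from zero. The guarantee thus requires at least of order $\log(n/\bar p)\max\{1,1/\log(1/\alpha)\}$ rounds.

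We make three contributions. First, we replace this decay factor by one that tends to zero. Powell's Hessian estimator with window $b$ depends only on the $O(nb)$ observations with the smallest residuals, so the network can assemble it in $O(D+bp)$ rounds. Used as a preconditioner, it gives a decay factor of order $b+\sqrt{\bar p/(nb)}$. On every network, centralized accuracy is then attained within
\begin{equation}\label{rounds}
C\,D\left\{1+\frac{\log(n/\bar p)}{\log(2+nD/p^2)}\right\}
\end{equation}
rounds. Preconditioning by an approximate Hessian is a known device. It underlies the sample-distributed methods above and the sketching methods of \cite{Pilanci2016} and \cite{Li2023}. The use of growing batches of fresh samples is also standard \citep{Frostig2015}.

Second, we prove that this trade-off is intrinsic. Suppose that two groups of machines each hold a constant share of the features and send $B$ bits in total. Up to a factor polynomial in the number of crossings, the worst-case error of any protocol shrinks by at best $\min\{1/4,\,p/\sqrt B\}$ per crossing between the groups. The bound holds for well-conditioned Gaussian designs. It remains informative when $B$ is far larger than $p^2$, so that any $p\times p$ matrix known to a machine could be sent in full. The proof hides a chain of random rotations in weak correlations between the groups. The alternating chain comes from optimization lower bounds \citep{Arjevani2015,Scaman2017}, the induction follows the pointer-chasing argument of \cite{Nisan1993}, and the leakage of each rotation is controlled by an inequality of \cite{Hadar2019}.

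Third, we combine the two bounds to determine the order of the round complexity, both for fixed networks and for the three topologies considered by \cite{Xiao2025}. To our knowledge, these are the first matching bounds on the rounds needed for statistical precision in feature-distributed QR.

Section~\ref{sec:main} presents the algorithm and the results, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Methodology and Main Results}\label{sec:main}

\subsection{Notations and Preliminary}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The check loss is $\rho_\tau(t)=t(\tau-\ind{t<0})$. Relative entropy and mutual information, in nats, are denoted by $\KL$ and $\MI$. Positive constants $c$ and $C$, and those implicit in $\lesssim$, may change from line to line. They depend only on $\tau$ and the constants in our conditions, and not on $n$, $p$, $m$ or the network.

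\begin{enumerate}
\item[C1)] The $m\ge2$ machines form a known connected graph of diameter $D$ and work in synchronous rounds. In one round, each machine may send $n$ words to each neighbor. A word has $C\log n$ bits for a sufficiently large constant $C$.
\end{enumerate}

This is the message size of \texttt{DSG-cqr}, with real numbers given finite precision. A \emph{protocol} is any rule under which every message is a function of the sender's data, the messages it received in earlier rounds, and shared random numbers. Message lengths are fixed in advance, by padding if necessary. At the end, machine $j$ outputs $\hat\beta_j$.

\textit{Network summation.} Suppose that each machine holds a vector of length $\ell$. Fix a breadth-first spanning tree, add the vectors on the way to its root, and pass the total back. If the vectors are cut into pieces of length $n$ that are sent in consecutive rounds, every machine obtains the sum within
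\begin{equation}\label{sumcost}
2D+\lceil \ell/n\rceil-1
\end{equation}
rounds. This standard operation is the only communication that our algorithm uses.

\subsection{Decentralized Newton-Type Quantile Regression for Feature-Distributed Data}

Let $f(\cdot\mid x)$ be the conditional density of $\varepsilon$. The Hessian of the population risk is
$$H(\beta)=\E\{f(x^\top(\beta-\beta_0)\mid x)\,xx^\top\}.$$
We estimate it once, by the method of \cite{Powell1991}, at a pilot estimate computed from a small subsample.

To keep the messages in the form of linear predictors, let $V$ be an invertible $p\times p$ matrix whose $j$-th block of rows $V_j\in\mathbb R^{p_j\times p}$ is held by machine $j$. The entries of $\tilde x_i=V^\top x_i=\sum_jV_j^\top x_{ij}$ are the fitted values of sample $i$ under $p$ coefficient vectors. Masking of this kind was used by \cite{Mangasarian2008}. In exact arithmetic the output does not depend on $V$, and $V=I$ is allowed.

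Given a window $b\le1/4$ and an integer $T\ge1$, fix disjoint sets of observations $I_*,I_0,I_1,\dots,I_T$ of sizes
$$n_*=\lceil nb\rceil,\qquad n_0=\lfloor n/4\rfloor,\qquad n_t=\left\lfloor\frac{n}{4(T-t+1)^2}\right\rfloor\quad(1\le t\le T).$$
These sizes sum to at most $n$ when $n\ge13$. The procedure, which we call \texttt{DN-qr}, is Algorithm~\ref{alg}.

\begin{algorithm}[h]\footnotesize
\caption{Decentralized Newton-type QR (\texttt{DN-qr}).}\label{alg}
\KwIn{Local data, quantile level $\tau$, window $b$, number of iterations $T$.}
Obtain $\tilde x_i$, $i\in I_*$, by summation. All machines compute the same minimizer $\theta$ of $\sum_{i\in I_*}\rho_\tau(y_i-\tilde x_i^\top\theta)$. Machine $j$ sets $\beta_j^{(0)}=V_j\theta$\;
Obtain $x_i^\top\beta^{(0)}$, $i\in I_0$, by summation. Put $S=\{i\in I_0:|y_i-x_i^\top\beta^{(0)}|\le b\}$\;
Obtain $\tilde x_i$, $i\in S$, by summation. Put $\tilde H=(2n_0b)^{-1}\sum_{i\in S}\tilde x_i\tilde x_i^\top$\;
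\For{$t=1,\dots,T$}{
Obtain $x_i^\top\beta^{(t-1)}$, $i\in I_t$, by summation\;
Machine $j$ computes $g_j^{(t)}=n_t^{-1}\sum_{i\in I_t}(\ind{y_i\le x_i^\top\beta^{(t-1)}}-\tau)x_{ij}$\;
Obtain $\tilde g^{(t)}=\sum_jV_j^\top g_j^{(t)}$ by summation\;
Machine $j$ sets $\beta_j^{(t)}=\beta_j^{(t-1)}-V_j\tilde H^{-1}\tilde g^{(t)}$\;}
\KwOut{$\beta_j^{(T)}$ on machine $j$.}
\end{algorithm}

We use the following conditions.
\begin{enumerate}
\item[C2)] $\E\exp\{(u^\top x)^2/v^2\}\le2$ for all unit vectors $u\in\mathbb R^p$.
\item[C3)] Almost surely, $f(\cdot\mid x)$ is bounded by $\bar f$ and is $l_f$-Lipschitz.
\item[C4)] For some $r_0>0$ and $a_l>0$, the eigenvalues of $H(\beta)$ lie in $[a_l,a_u]$ whenever $\|\beta-\beta_0\|\le2r_0$.
\end{enumerate}
Conditions C3) and C4) weaken those of \cite{Xiao2025}: the density needs no lower bound, and curvature is required only locally. They state C2) block by block, which is equivalent when $m$ is bounded. For growing $m$, our version holds for Gaussian designs with bounded spectrum and for independent centered sub-Gaussian blocks.

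Solely to bound the word length, we assume throughout that $\|\beta_0\|$, $\|V\|$ and $\|V^{-1}\|$ are at most $n$. The algorithm stops with an arbitrary output if $|S|>\bar fnb$, if $\tilde H$ is singular, or if a word overflows.

\begin{theorem}\label{th1}
Assume C1)--C4). There are constants $c$ and $C$ such that the following holds. Let
$$\delta_b:=b+\sqrt{\frac{\bar p}{nb}}\le c,\qquad \rho=C\delta_b,\qquad 1\le T\le(n/\bar p)^{1/6}.$$
Then \texttt{DN-qr} uses at most $(4T+6)D+(2+\bar f)bp$ rounds. With probability at least $1-n^{-1}$, simultaneously for all $j$,
$$\|\beta^{(T)}-\beta_0\|\lesssim\rho^{T+1}+\sqrt{\frac{p+\log n}{n}},\qquad
\|\beta_j^{(T)}-\beta_{0,j}\|\lesssim\rho^{T+1}+\sqrt{\frac{p_j+\log n}{n}}+\frac pn .$$
\end{theorem}

The decay factor involves neither $m$ nor $\alpha$. There is no smoothing bias, and no initial estimate is required. In exact arithmetic the algorithm is equivariant under linear changes of the covariates. Hence, if the conditions hold for $\Sigma^{-1/2}x$ with $\Sigma=\E xx^\top$, the first bound holds for $\|\Sigma^{1/2}(\beta^{(T)}-\beta_0)\|$ whatever the condition number of $\Sigma$.

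\begin{remark}
The term $p/n$ can be dropped when $p^2\lesssim n(p_j+\log n)$. This covers every partition if $p\lesssim\sqrt n$, and every $p\le cn$ if $m$ is bounded and the blocks have comparable sizes. \cite{Xiao2025} state their local bound without such a term, and we do not claim that stronger form outside this range. A term of this size is to be expected. When $p/n$ tends to a small constant, the intercept of the pooled QR estimator can have a bias of order $p/n$ \citep{Bai2021}.
\end{remark}

The same preconditioner also computes the estimator that \texttt{DSG-cqr} targets. Let $K$ be a fixed symmetric Lipschitz density with a finite second moment, and put $K_h=K(\cdot/h)/h$. The convolution-smoothed loss of \cite{Fernandes2021} is $\hat Q_h(\beta)=n^{-1}\sum_i(\rho_\tau*K_h)(y_i-x_i^\top\beta)$.

\begin{proposition}\label{prop}
Assume C1)--C4), and let $\delta'=\delta_b+h+\sqrt{p\log n/(nh)}\le c$. In Algorithm~\ref{alg}, sum all $n$ fitted values at each iteration and take $g^{(t)}=\nabla\hat Q_h(\beta^{(t-1)})$. The bound on the number of rounds is unchanged. With probability at least $1-n^{-1}$, the loss $\hat Q_h$ has a unique minimizer $\hat\beta_h$, and
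$$\|\beta^{(T)}-\hat\beta_h\|\le(C\delta')^{T+1}+n^{-6}\qquad\text{for all }T\ge1.$$
\end{proposition}

For example, let $p\le n^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$, and take $b=n^{-1/2}$. For any bandwidth in Theorem 2 of \cite{Xiao2025}, $O(D/\epsilon)$ rounds then reproduce $\hat\beta_h$ to within $2n^{-6}$. Thus the efficiency lost to sample splitting can be recovered in this regime.

We next tune $b$ and $T$. If $p^2$ is small relative to $nD$, we take $b=\min\{D/p,(\bar p/n)^{1/3}\}$. Otherwise we skip steps 1--3 and use the gradient update $\beta_j^{(t)}=\beta_j^{(t-1)}-g_j^{(t)}/a_u$.

\begin{theorem}\label{th2}
Assume C1)--C4) and $\bar p\le cn$. Suppose that a nonrandom initial value within distance $r_0$ of $\beta_0$ is available for the gradient update. With the tuning above and a suitable $T$, the number of rounds is at most \eqref{rounds}. With probability at least $1-n^{-1}$, the output satisfies, for all $j$,
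$$\|\hat\beta-\beta_0\|\lesssim\sqrt{\frac{p+\log n}{n}},\qquad
\|\hat\beta_j-\beta_{0,j}\|\lesssim\sqrt{\frac{p_j+\log n}{n}}+\frac pn .$$
\end{theorem}

In particular, $O(D/\epsilon)$ rounds suffice when $p^2\le n^{1-\epsilon}D$. On a Line or Circle network this is $O(m/\epsilon)$. With Metropolis--Hastings weights these networks have $1-\alpha\asymp m^{-2}$, so the guarantee for \texttt{DSG-cqr} requires at least of order $m^2\log(n/\bar p)$ rounds.

\begin{remark}
Steps 1 and 3 reveal a fraction $O(b)$ of the rows up to the linear map $V$. Like Theorem 1 of \cite{Xiao2025}, our results concern the procedure without added noise. We make no differential privacy claim.
\end{remark}

\subsection{Lower Bound on Communication Rounds}

Let $\mathcal P_G$ consist of the models \eqref{model} in which $\|\beta_0\|\le2$ and $x\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/2,5/2]$. The error is independent of $x$ and normal, with $\tau$-quantile zero and variance in $[1/3,3/5]$. These models satisfy C2)--C4) with $r_0=2$ and constants depending only on $\tau$.

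\begin{theorem}\label{th3}
There are absolute constants $c$ and $C$ such that the following holds. Let $\mathcal A_1$ and $\mathcal A_2$ be sets of machines at graph distance $D_0\ge1$, each storing at least $p_0$ features. Consider any protocol with $R$ rounds in which the messages leaving $\mathcal A_1$ or leaving $\mathcal A_2$ contain at most $B$ bits in total, where $B\ge1$. Put $L=\lfloor R/D_0\rfloor$, and suppose that $p_0\ge C(L+1)^3$. Then
$$\sup_{\mathcal P_G}\ \Prob\Big(\|\hat\beta-\beta_0\|\ge\frac{\rho_*^{\,L}}{24}\Big)\ge\frac34,\qquad
\rho_*=\min\left\{\frac14,\ \frac{c\,p_0}{(L+1)^3\sqrt B}\right\}.$$
\end{theorem}

The theorem restricts neither the form of the messages nor the local computation. When $p_0\asymp p$ and $B$ is of order $nD$ up to logarithms, $\rho_*$ matches the term $p/\sqrt{nD}$ in the decay factor of \texttt{DN-qr}, up to logarithms and powers of $L+1$.

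Let $\mathcal P\supseteq\mathcal P_G$ be the class of models with $\|\beta_0\|\le2$ that satisfy C2)--C4) for fixed constants, with $r_0=2$. Fix a sufficiently large constant $C_*$. Define $R^*$ as the least number of rounds in which some protocol obeying C1) achieves $\|\hat\beta-\beta_0\|\le C_*\sqrt{\bar p/n}$ with probability at least $1/2$ throughout $\mathcal P$.

\begin{corollary}\label{cor}
Suppose that every machine stores $q=p/m$ features.
\begin{enumerate}
\item[(a)] Fix any connected network, and let $p\asymp n^a$ with $0<a<1$. For all large $n$,
\begin{align*}
\frac{1-a}{1-2a}\,D\le R^*&\le\Big(4\,\frac{1-a}{1-2a}+6\Big)D+C &&\text{if }a<1/2,\\
R^*&\asymp D\log n/\log\log n&&\text{if }a=1/2,\\
R^*&\asymp D\log(n/p)&&\text{if }a>1/2.
\end{align*}
\item[(b)] On a Star, Line or Circle network of any size, if $C\le p\le cn$, then
$$D\left\{1+\frac{\log(n/\bar p)}{\log\big(2+\frac{n\log^8n}{pq}\big)}\right\}\lesssim R^*\lesssim
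D\left\{1+\frac{\log(n/\bar p)}{\log\big(2+\frac{n}{pq}\big)}\right\}.$$
\end{enumerate}
\end{corollary}

The two sides in (b) have the same order unless $n/\log n\le pq\le n\log^8n$. Inside this window, they differ by a factor of at most $O(\log\log n)$. On these networks, the logarithmic factor in the round count can therefore be removed when $pq\le n^{1-\epsilon}$, and it is unavoidable when $pq\ge n\log^8n$. Table~\ref{tab} compares our results with earlier ones.

\begin{table}[h]\scriptsize\centering
\caption{Round guarantees for feature-distributed data with messages of length $O(n)$.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Problem & Rounds in the guarantee & Lower bound\\
\midrule
\cite{Xiao2025} & QR & $\gtrsim\log(n/\bar p)\max\{1,1/\log(1/\alpha)\}$ & none\\
\cite{Yarmoshik2024} & smooth, strongly convex & $O(\sqrt\kappa\log(1/\epsilon))$ & first-order methods\\
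\cite{ChenZhang2026} & lasso, with a server & $O(\log n)$ & total bits\\
This paper & QR & \eqref{rounds}; $O(D)$ if $p^2\le n^{1-\Omega(1)}D$ & rounds, all protocols\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

Feature-distributed QR can reach centralized accuracy after a bounded number of crossings of the network when $nD$ is polynomially larger than $p^2$. A narrow-window Hessian estimate achieves this, and a lower bound for arbitrary protocols shows that the resulting number of rounds has the optimal order in the settings of Corollary~\ref{cor}. We leave open the leading constant, the remainder of the polylogarithmic window, and the exact order for general networks with polynomially many machines. Our study is theoretical, and finite-sample performance has not been examined.

\appendix
\section{Proofs of the Upper Bounds}

The hypotheses force $\bar p/n$ to be small, so $n$ may be assumed large. In particular, $\delta_b^3\ge\bar p/n$. We first work in exact arithmetic and treat rounding afterwards.

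Condition C2) gives $\E(u^\top x)^{2k}\le2\,k!\,v^{2k}$ for unit $u$. Markov's inequality applied to $\|x\|^8$ then shows that $\max_i\|x_i\|\le n$ with probability at least $1-n^{-2}$.

The risk $Q(\beta)=\E\{\rho_\tau(y-x^\top\beta)-\rho_\tau(\varepsilon)\}$ has gradient $\E\{(\ind{y\le x^\top\beta}-\tau)x\}$, which vanishes at $\beta_0$, and Hessian $H(\beta)$. By C2) and C3),
\begin{equation}\label{lip}
\|H(\beta)-H(\beta')\|\le C\|\beta-\beta'\|.
\end{equation}
Let $\xi$ be the centered average of $N$ i.i.d.\ vectors $w_ix_i$ with $|w_i|\le1$, and let $A$ be a fixed matrix with $d$ rows. The sub-Gaussian tail bound, applied over a $1/2$-net of the unit sphere of $\mathbb R^d$, gives
\begin{equation}\label{subg}
\|A\xi\|\le C\|A\|\sqrt{(d+\log n)/N}\quad\text{with probability at least }1-n^{-5}.
\end{equation}

Put $\hat H=(2n_0b)^{-1}\sum_{i\in S}x_ix_i^\top$. Since $\tilde H=V^\top\hat HV$ and $\tilde g^{(t)}=V^\top g^{(t)}$, the update is $\beta^{(t)}=\beta^{(t-1)}-\hat H^{-1}g^{(t)}$. Likewise, $\beta^{(0)}$ is a QR estimator based on $I_*$.

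\begin{lemma}\label{setup}
If $\delta_b\le c$, then with probability at least $1-3n^{-2}$,
$$\|\beta^{(0)}-\beta_0\|\le C\delta_b,\qquad|S|\le\bar fnb,\qquad\|\hat H-H(\beta_0)\|\le C\delta_b.$$
\end{lemma}

\begin{proof}
Let $\hat Q(\beta)=n_*^{-1}\sum_{i\in I_*}\{\rho_\tau(y_i-x_i^\top\beta)-\rho_\tau(\varepsilon_i)\}$, and let $U$ be the supremum of $|\hat Q-Q|$ over $\|\beta-\beta_0\|\le r$. Let $\epsilon_i$ be independent random signs. Symmetrization, the contraction inequality \citep[Theorem 4.12]{Ledoux1991} and a $1/2$-net give, for $\lambda>0$,
$$\E e^{\lambda U}\le\E\exp\Big(4\lambda r\Big\|n_*^{-1}\sum_{i\in I_*}\epsilon_ix_i\Big\|\Big)\le5^p\exp(C\lambda^2r^2/n_*).$$
Hence $U\le C'r\sqrt{\bar p/n_*}$ with probability at least $1-n^{-2}$. Take $r=4C'\sqrt{\bar p/n_*}/a_l\le r_0$. On the sphere $\|\beta-\beta_0\|=r$, condition C4) yields
\begin{equation}\label{margin}
\hat Q(\beta)-\hat Q(\beta_0)\ge a_lr^2/2-U\ge a_lr^2/4.
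\end{equation}
By convexity, every minimizer lies inside this sphere. This proves the first claim.

Now condition on $\beta^{(0)}$. Each index of $I_0$ enters $S$ independently, with probability at most $2\bar fb$. Since $nb\ge\bar p/c^2$, Chernoff's bound gives $\Prob(|S|>\bar fnb)\le e^{-\bar fnb/6}\le n^{-2}$.

By C3), $\|\E\hat H-H(\beta^{(0)})\|\le Cb$. For unit $u$, the variables $Y_i=\ind{i\in S}(u^\top x_i)^2$ satisfy $\E Y_i^k\le4\bar fb\,k!\,v^{2k}$. Bernstein's inequality gives
$$|u^\top(\hat H-\E\hat H)u|\le C\{\sqrt{z/(nb)}+z/(nb)\}$$
with probability at least $1-2e^{-z}$. Take $z=C\bar p$ and a union bound over a $1/4$-net of size at most $9^p$. Together with \eqref{lip}, this proves the last claim.
\end{proof}

\begin{lemma}\label{iter}
Let $P$ and $\beta^{(0)}$ be fixed, with $\|P\|\le C_0$ and $\|\beta^{(0)}-\beta_0\|\le r$. Suppose that $\|I-PH(\beta)\|\le\rho\le\rho_0<1$ whenever $\|\beta-\beta_0\|\le2r$. Consider the iteration $\beta^{(t)}=\beta^{(t-1)}-Pg^{(t)}$ with $1\le T\le(n/\bar p)^{1/6}$. There is $C_1=C_1(C_0,\rho_0,v)$ such that, if $C_1T\sqrt{\bar p/n}\le r$, then with probability at least $1-n^{-2}$,
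\begin{align*}
\|\beta^{(T)}-\beta_0\|&\le\rho^Tr+C_1\sqrt{\bar p/n},\\
\|\beta_j^{(T)}-\beta_{0,j}\|&\lesssim\rho^Tr+\rho^{T-1}r^2+\sqrt{(p_j+\log n)/n}+\bar p/n\qquad\text{for all }j.
\end{align*}
\end{lemma}

\begin{proof}
Write $\Delta_t=\beta^{(t)}-\beta_0$, $s_t=T-t+1$, $J=I-PH(\beta_0)$ and $\xi_t=g^{(t)}-\nabla Q(\beta^{(t-1)})$. Let $E_j$ be the matrix that extracts block $j$. The batch $I_t$ is independent of $\beta^{(t-1)}$, and $n_t\ge n/(8s_t^2)$. Apply \eqref{subg} conditionally and take a union bound. With probability at least $1-n^{-2}$, for all $t$ and $j$,
\begin{equation}\label{noise}
\|P\xi_t\|\le Cs_t\sqrt{\bar p/n},\qquad\|E_jJ^{T-t}P\xi_t\|\le C\rho^{T-t}s_t\sqrt{(p_j+\log n)/n}.
\end{equation}

We have $\nabla Q(\beta_0+\Delta)=\int_0^1H(\beta_0+u\Delta)\,du\,\Delta$. Therefore $\|\Delta_{t-1}\|\le2r$ implies $\|\Delta_t\|\le\rho\|\Delta_{t-1}\|+\|P\xi_t\|$. Also, $\sum_{k\ge0}\rho^k(s_t+k)\le s_t/(1-\rho_0)^2$. Induction now gives
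\begin{equation}\label{path}
\|\Delta_t\|\le\rho^tr+C_1s_t\sqrt{\bar p/n}\le2r\qquad(1\le t\le T).
\end{equation}
The case $t=T$ is the first claim.

By \eqref{lip}, $\Delta_t=J\Delta_{t-1}-P\xi_t+\chi_t$ with $\|\chi_t\|\le C\|\Delta_{t-1}\|^2$. By \eqref{path}, $\|\chi_t\|\lesssim\rho^{2t-2}r^2+s_t^2\bar p/n$. Unrolling the recursion gives
$$E_j\Delta_T=E_jJ^T\Delta_0-\sum_{t=1}^TE_jJ^{T-t}P\xi_t+\sum_{t=1}^TE_jJ^{T-t}\chi_t.$$
The first term has norm at most $\rho^Tr$. The second is $O(\sqrt{(p_j+\log n)/n})$ by \eqref{noise}. The third is $O(\rho^{T-1}r^2+\bar p/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
There are $2T+3$ summations. Those in steps 1 and 3 have lengths at most $2nbp$ and $\bar fnbp$, and all others have length at most $n$. The round count follows from \eqref{sumcost}.

Condition on the observations in $I_*\cup I_0$, and suppose that the event of Lemma~\ref{setup} holds. Then $P=\hat H^{-1}$ has norm at most $C_0=2/a_l$. Let $\rho_0=1/2$ and $r=C_2\delta_b$, where $C_2$ exceeds both $C_1$ and the constant of Lemma~\ref{setup}. For $\|\beta-\beta_0\|\le2r$, \eqref{lip} gives
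$$\|I-PH(\beta)\|\le C_0\|\hat H-H(\beta)\|\le C\delta_b=\rho.$$
We take $C\ge C_2$, and then $c$ small enough that $\rho\le1/2$. Since $T\sqrt{\bar p/n}\le(\bar p/n)^{1/3}\le\delta_b$, Lemma~\ref{iter} applies. Both bounds follow because $r\le\rho$ and $\log n/n\le\sqrt{\log n/n}$.

\emph{Rounding.} Each machine rounds its summands to multiples of $n^{-10}$. The rounded values are added exactly, so all machines receive identical totals, each accurate to $n^{-9}$. After the map $V$ is undone, each transmitted row or gradient has error at most $n^{-7}$ in norm. This has four effects.
\begin{enumerate}
\item[(i)] The pilot loss remains convex and changes by $O(n^{-6})$ on the ball used in Lemma~\ref{setup}. The margin in \eqref{margin} is at least of order $1/n$, so the argument is unaffected.
\item[(ii)] An indicator changes only if $y_i$ is within $n^{-9}$ of a threshold determined by $x_i$ and earlier batches. By C3), this happens for some $i$ with probability $O(n^{-8})$.
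\item[(iii)] Outside that event, $\hat H$ changes by $O(n^{-5})$, because $\|x_i\|\le n$ and $b\ge1/n$.
\item[(iv)] Each update acquires an error $O(n^{-7})$. It is absorbed in the bounds for $\|P\xi_t\|$ and $\|\chi_t\|$.
\end{enumerate}
On the events above, all transmitted numbers are $O(n^3)$ in absolute value, so $O(\log n)$ bits per word suffice. The total failure probability is $O(n^{-2})$, which is below $n^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix $\beta$ and a unit vector $u$, and put $Y_i=K_h(y_i-x_i^\top\beta)(u^\top x_i)^2$. Then
$$\E Y_i^k\le2\bar f(\|K\|_\infty/h)^{k-1}k!\,v^{2k},\qquad|\E Y_i-u^\top H(\beta)u|\le Ch.$$
Apply Bernstein's inequality with $z=Cp\log n$, over a $1/4$-net for $u$ and an $n^{-6}$-net of the unit ball around $\beta_0$. When $\max_i\|x_i\|\le n$, the map $\nabla^2\hat Q_h$ is $Cn^5$-Lipschitz, since $h\ge1/n$. Hence, with probability $1-O(n^{-2})$,
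$$\sup_{\|\beta-\beta_0\|\le1}\|\nabla^2\hat Q_h(\beta)-H(\beta)\|\le C\delta'.$$
By \eqref{subg}, C3) and the symmetry of $K$, we also have $\|\nabla\hat Q_h(\beta_0)\|\lesssim\sqrt{\bar p/n}+h^2\lesssim\delta'$ with that probability.

Work on these events and that of Lemma~\ref{setup}. Put $G(\beta)=\beta-\hat H^{-1}\nabla\hat Q_h(\beta)$. Choose $r=C_2\delta'$ large enough that $\|G(\beta_0)-\beta_0\|\le r$ and $\|\beta^{(0)}-\beta_0\|\le r$. By \eqref{lip}, $G$ has Lipschitz constant $C\delta'\le1/4$ on the ball $\|\beta-\beta_0\|\le2r$. It therefore maps this ball into the concentric ball of radius $3r/2$.

The fixed point of $G$ is a stationary point of the convex function $\hat Q_h$, with positive definite Hessian. It is thus the unique minimizer $\hat\beta_h$. Rounding adds $O(n^{-7})$ to each update, so the iterates stay in the ball. Consequently $\|\beta^{(T)}-\hat\beta_h\|\le3r(C\delta')^T+n^{-6}$.
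\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
First let $p^2\le c'nD$ for a small constant $c'$. Put $b=\min\{D/p,(\bar p/n)^{1/3}\}$ and
$$\delta=\max\big\{\sqrt{2p^2/(nD)},\ (\bar p/n)^{1/3}\big\}.$$
If $p\ge\log n$, then $p\bar p\le2p^2$. If $p<\log n$, then $p\bar p/(nD)\le(\bar p/n)^{2/3}$. In both cases $\delta_b\le2\delta$, so $\rho\le\sqrt\delta$ when $c$ and $c'$ are small.

Take $T=\lceil2\log(n/\bar p)/\log(1/\delta)\rceil$. Then $\rho^T\le\bar p/n$, $T\le(n/\bar p)^{1/6}$, and
$$T\le7+\frac{4\log(n/\bar p)}{\log\{nD/(2p^2)\}}.$$
Since $bp\le D$, Theorem~\ref{th1} gives the result.

Now let $p^2>c'nD$, so that the denominator in \eqref{rounds} is bounded. Apply Lemma~\ref{iter} with $P=I/a_u$, $r=r_0$ and $\rho=\max\{1/2,1-a_l/a_u\}$. Choose $T\asymp\log(n/\bar p)$ so that $\rho^T\le\bar p/n$. The conditions of the lemma hold when $c$ is small, and the procedure uses at most $2DT$ rounds. Rounding is handled as before.
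\end{proof}

\section{Proofs of the Lower Bounds}

We first check that $\mathcal P_G$ satisfies the conditions. Only the lower bound in C4) is not immediate. For unit $u$ and $\|\Delta\|\le4$, Gaussian fourth moments give
$$\E[(u^\top x)^2\ind{|x^\top\Delta|>35}]\le300/35^2<1/4.$$
Hence $u^\top H(\beta_0+\Delta)u\ge\frac14\min_{|t|\le35}f(t)$.

We use two published results. Let $\mu_0$ denote the Haar probability measure on $SO(d)$, where $d\ge2$.

\begin{fact}[{\citealp[Theorems 4 and 5; see their display (10)]{Hadar2019}}]\label{sdpi}
Two parties hold vectors $X$ and $Y$ whose coordinate pairs are i.i.d.\ standard bivariate normal with correlation $\gamma$. Let $\Pi$ be the transcript of an interactive protocol with at most $B$ bits, and let $P^\gamma$ be the law of $(X,\Pi)$. Then $\KL(P^\gamma\|P^0)\le\gamma^2\,\MI(\Pi;X,Y)\le\gamma^2B$.
\end{fact}

\begin{fact}[{\citealp[Theorem 5.2.7]{Vershynin2018}}]\label{conc}
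If $F$ is $\ell$-Lipschitz on $SO(d)$ for the Frobenius norm, then $\log\E_{\mu_0}\exp\{t(F-\E_{\mu_0}F)\}\le Ct^2\ell^2/d$ for all real $t$.
\end{fact}

The first lemma shows that a rotation about which $o(d^2)$ nats are known keeps a well-spread random vector well spread, even after that vector is revealed.

\begin{lemma}\label{one}
Let $\lambda\ge1$ and let $O$ have law $\mu$ on $SO(d)$. Let $w$ be independent of $O$, with $\|w\|\le1$ and $\E ww^\top\preceq(\lambda/d)I$. For each value of $w$, let $\Gamma_w$ project onto the eigenspaces of $\int Oww^\top O^\top d\mu(O)$ with eigenvalues above $\lambda/d$. Then
$$\E\|\Gamma_wOw\|\le\lambda^{-1/2}+C\sqrt{\lambda\,\KL(\mu\|\mu_0)}/d.$$
\end{lemma}

\begin{proof}
The matrix defining $\Gamma_w$ has trace at most one, so $\Gamma_w$ has rank at most $d/\lambda$. The seminorm $F(A)=(\E_w\|\Gamma_wAw\|^2)^{1/2}$ satisfies $F(A)^2\le(\lambda/d)\|A\|_F^2$, and hence is $\sqrt{\lambda/d}$-Lipschitz. Under $\mu_0$, the vector $Ow$ is uniform on the sphere of radius $\|w\|$, so $\E_{\mu_0}F^2\le1/\lambda$.

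Fact~\ref{conc} and the variational formula for relative entropy give, for $t>0$,
$$\E_\mu F\le\lambda^{-1/2}+\KL(\mu\|\mu_0)/t+Ct\lambda/d^2.$$
Optimize over $t$. Independence and Jensen's inequality give $\E\|\Gamma_wOw\|\le\E_\mu F$, which completes the proof.
\end{proof}

Next, consider two parties with private inputs $\Xi_1,\Xi_2$ and a public variable $Z$, all three independent. Let $O_1,\dots,O_{L+1}$ be i.i.d.\ with law $\mu_0$. The odd-indexed matrices are part of $\Xi_1$ and the even-indexed ones are part of $\Xi_2$; we say that the corresponding party \emph{owns} them.

The parties make $L$ exchanges. In each exchange, both send a message determined by the sender's input, $Z$, and the earlier exchanges. Let $\Pi$ be the transcript. Put $v_k=O_k\cdots O_1e_1$, where $e_1$ is the first coordinate vector.

\begin{lemma}\label{chain}
Suppose that $\MI(O_k;Z,\Pi,O_1,\dots,O_{k-1})\le\mathcal I$ for $2\le k\le L+1$. Let $\hat v$ be a unit vector computed at the end by the party that does not own $O_{L+1}$. For every $\lambda\ge1$,
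$$\E|\hat v^\top v_{L+1}|\le\sqrt{\lambda/d}+L\epsilon_0,\qquad\epsilon_0=\lambda^{-1/2}+C\sqrt{\lambda\mathcal I}/d.$$
\end{lemma}

\begin{proof}
Reveal $Z$ first. Then, for $k=1,\dots,L$, reveal three items in order:
\begin{enumerate}
\item[(i)] the $k$-th message of the party that does not own $O_k$;
\item[(ii)] the $k$-th message of the owner of $O_k$;
\item[(iii)] the matrix $O_k$.
\end{enumerate}
Let $\mathcal F_k$ be generated by $Z$ and the first $k-1$ triples. Let $\mathcal G_k$ also include item (i) of the $k$-th triple.

Each item is a function of one private input and previously revealed items. By induction, the two inputs remain conditionally independent at every stage. Moreover, revealing an item of one party leaves the conditional law of the other party's input unchanged.

We construct vectors $w_k$, measurable with respect to $\mathcal F_k$ and $O_k$, such that
\begin{equation}\label{inv}
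\|w_k\|\le1,\qquad\E(w_kw_k^\top\mid\mathcal F_k)\preceq(\lambda/d)I,\qquad\E\|v_k-w_k\|\le(k-1)\epsilon_0.
\end{equation}
For $k=1$, take $w_1=v_1$, which is uniform on the sphere and independent of $Z$.

Suppose that \eqref{inv} holds for some $k\le L$. Item (i) does not change the conditional law of $O_k$, so $\E(w_kw_k^\top\mid\mathcal G_k)\preceq(\lambda/d)I$. Given $\mathcal G_k$, the vector $w_k$ and the matrix $O_{k+1}$ are functions of different inputs, and are therefore independent.

Let $\mu$ be the conditional law of $O_{k+1}$ given $\mathcal G_k$. Then $\E\,\KL(\mu\|\mu_0)=\MI(O_{k+1};\mathcal G_k)\le\mathcal I$. Define $\Gamma_w$ from $\mu$ as in Lemma~\ref{one}, and set
$$w_{k+1}=(I-\Gamma_{w_k})O_{k+1}w_k.$$
Clearly $\|w_{k+1}\|\le1$. Lemma~\ref{one}, applied conditionally, and Jensen's inequality give
$$\E\|v_{k+1}-w_{k+1}\|\le\E\|v_k-w_k\|+\E\|\Gamma_{w_k}O_{k+1}w_k\|\le k\epsilon_0.$$

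Items (ii) and (iii) belong to the party that does not own $O_{k+1}$. Thus $O_{k+1}$ still has law $\mu$ given $\mathcal F_{k+1}$, whereas $w_k$ is $\mathcal F_{k+1}$-measurable. By the definition of $\Gamma_{w_k}$,
$$\E(w_{k+1}w_{k+1}^\top\mid\mathcal F_{k+1})=(I-\Gamma_{w_k})\int Ow_kw_k^\top O^\top d\mu(O)\,(I-\Gamma_{w_k})\preceq(\lambda/d)I.$$
This proves \eqref{inv} for $k+1$.

Finally, $\hat v$ and $w_{L+1}$ are independent given $\mathcal F_{L+1}$. Hence $\E(\hat v^\top w_{L+1})^2\le\lambda/d$, and the claim follows from \eqref{inv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
\emph{Step 1: the models.} Let $d=\lfloor p_0/(L+1)\rfloor$. Set $\gamma_1=1/2$ and $\gamma_k=2\rho_*\le1/2$ for $2\le k\le L+1$. Draw $O_1,\dots,O_{L+1}$ independently from $\mu_0$.

For each observation, draw independent $N(0,I_d)$ vectors $\zeta_0,\dots,\zeta_{L+1}$, $\nu_1,\dots,\nu_{L+1}$ and $u_{L+2}$. Define
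$$u_k=\gamma_kO_k^\top\zeta_k+\sqrt{1-\gamma_k^2}\,\nu_k\quad(1\le k\le L+1),\qquad z_k=\frac{\zeta_k+u_{k+1}}{\sqrt2}\quad(0\le k\le L+1).$$
Given the rotations, $z=(z_0,\dots,z_{L+1})$ is centered Gaussian with covariance
$$\Omega=\mathcal O(M\otimes I_d)\mathcal O^\top,\qquad\mathcal O=\mathrm{diag}(I_d,\,O_1,\,O_2O_1,\,\dots,\,O_{L+1}\cdots O_1).$$
Here $M$ is symmetric tridiagonal, with unit diagonal and $M_{k,k-1}=\gamma_k/2$. Its eigenvalues lie in $[1/2,3/2]$.

Let $y^\circ\sim N(0,1)$ be independent of everything above, let $g=(e_1,0,\dots,0)$, and put $x=z+y^\circ g$. Then $y^\circ\mid x\sim N(x^\top\beta_0,\sigma^2)$, where
$$\sigma^2=\{1+(M^{-1})_{00}\}^{-1}\in[1/3,3/5],\qquad\beta_0=\sigma^2\Omega^{-1}g.$$
Take $y=y^\circ-\sigma\Phi^{-1}(\tau)$, with $\Phi$ the standard normal distribution function. This shift does not depend on the rotations.

Store the even-indexed blocks of $x$ in $\mathcal A_1$ and the odd-indexed blocks in $\mathcal A_2$. Each set receives at most $(L+1)d\le p_0$ coordinates. Fill all remaining features with independent standard normal variables having coefficient zero. For every value of the rotations, the resulting model belongs to $\mathcal P_G$.

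Block $L+1$ of $\beta_0$ equals $\omega v_{L+1}$, where $\omega=\sigma^2(M^{-1})_{L+1,0}$. The cofactor formula and Hadamard's inequality $\det M\le1$ give
\begin{equation}\label{omega}
|\omega|=\frac{\sigma^2}{\det M}\prod_{k=1}^{L+1}\frac{\gamma_k}{2}\ge\frac{\rho_*^{\,L}}{12}.
\end{equation}

\emph{Step 2: reduction to $L$ exchanges.} Let $Z$ contain the protocol's random numbers and, for all observations, the variables $\zeta_k$, $u_{L+2}$, $y$ and the filler features. Party 1 represents $\mathcal A_1$ and party 2 represents $\mathcal A_2$. Give $O_k$ and all copies of $\nu_k$ to the party that stores block $k-1$. The two private inputs and $Z$ are independent. Each party can generate its own data and the data of every machine outside $\mathcal A_1\cup\mathcal A_2$.

Consider a machine at distance $\ell\ge1$ from $\mathcal A_2$. By induction on $t$, its messages in round $t$ are determined by the random numbers, the data outside $\mathcal A_2$, and the messages that left $\mathcal A_2$ in rounds up to $t-\ell$. The same statement holds with $\mathcal A_1$ in place of $\mathcal A_2$.

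In exchange $k$, each party can therefore publish all messages that leave its set in rounds $(k-1)D_0+1,\dots,kD_0$, using only the earlier exchanges. An output may be viewed as a message in round $R+1$. Since $R+1-D_0\le LD_0$, each party can compute the outputs of its machines after $L$ exchanges. The transcript $\Pi$ has at most $B$ bits. Block $L+1$ is estimated by the party that does not own $O_{L+1}$.

\emph{Step 3: information about each rotation.} Fix $k\ge2$. In this step, $\zeta_k$, $\nu_k$ and $u_k$ denote the collections of their $n$ copies. Let $W$ consist of all the independent variables of Step 1 other than $(O_k,\zeta_k,\nu_k)$, together with the protocol's random numbers.

The network protocol has access only to the machines' data. Thus, given $W$, the transcript is produced by a protocol in which one party sees $u_k$ and the other sees $\zeta_k$. The rules of this protocol do not involve $O_k$.

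Given also $O_k$, rotate each copy of $u_k$ by $O_k$. This is an invertible operation on one party's data, and it produces i.i.d.\ standard normal coordinate pairs with correlation $\gamma_k$. Fact~\ref{sdpi} yields
$$\KL\big(P_{\zeta_k,\Pi\mid O_k,W}\,\big\|\,P^0_W\big)\le\gamma_k^2B.$$
Here $P^0_W$ is the law of $(\zeta_k,\Pi)$ when $u_k$ and $\zeta_k$ are independent standard normal arrays. By rotation invariance, it does not depend on $O_k$.

Mutual information is at most the average divergence from any fixed reference law. Since $W$ is independent of $O_k$, we obtain
$$\MI(O_k;Z,\Pi,O_1,\dots,O_{k-1})\le\MI(O_k;\zeta_k,\Pi\mid W)\le4\rho_*^2B=:\mathcal I.$$

\emph{Step 4: conclusion.} Let $\hat v$ be the direction of the estimated block $L+1$, chosen arbitrarily if that block is zero. Apply Lemma~\ref{chain} with $\sqrt\lambda=16(L+1)$. Then $L\lambda^{-1/2}\le1/16$. Since $d\ge p_0/\{2(L+1)\}$, the assumption $p_0\ge C(L+1)^3$ gives $\sqrt{\lambda/d}\le1/16$. If the constant $c$ in $\rho_*$ is small enough, also $CL\sqrt{\lambda\mathcal I}/d\le1/16$. Hence $\E|\hat v^\top v_{L+1}|\le3/16$.

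If $\|\hat\beta-\beta_0\|\le|\omega|/2$, then $|\hat v^\top v_{L+1}|\ge\sqrt3/2$. By Markov's inequality, this event has probability below $1/4$ on average over the rotations. The same is therefore true for some fixed choice of rotations, and \eqref{omega} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Whenever Theorem~\ref{th3} applies to a protocol that attains the required accuracy,
\begin{equation}\label{nec}
\rho_*^{\,L}\le24C_*\sqrt{\bar p/n}.
\end{equation}
In proving the lower bounds we may assume $L\le\log n$, since otherwise they follow from $R\ge LD_0$.

(a) Take two machines at distance $D$. Then $p_0=p/m$ and $B\le Cm^2n(L+1)\log n$, with $m$ fixed.

Let $a<1/2$ and put $\vartheta=(1-a)/(1-2a)$. If $L<\vartheta$, then $\rho_*^{\,L}\ge n^{-L(1/2-a)-o(1)}$. This contradicts \eqref{nec} for large $n$, so $R^*\ge\vartheta D$. For the upper bound, use Theorem~\ref{th1} with $b=\min\{1/p,(\bar p/n)^{1/3}\}$ and $T=\lfloor\vartheta\rfloor\ge1$. Then $\rho\lesssim\max\{n^{a-1/2},n^{-(1-a)/3}\}$, so $\rho^{T+1}=o(\sqrt{\bar p/n})$.

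Let $a=1/2$. Then $\log(1/\rho_*)\lesssim\log\log n$, and \eqref{nec} gives $L\gtrsim\log n/\log\log n$. For the upper bound, take $b=\sqrt{\log n}/p$ in Theorem~\ref{th1}. Then $\rho\lesssim(\log n)^{-1/4}$ and $bp=\sqrt{\log n}$, so $T\asymp\log n/\log\log n$ suffices.

Let $a>1/2$. Then $\rho_*=1/4$ for large $n$, so $L\gtrsim\log(n/p)$. Theorem~\ref{th2}, started at zero, gives the upper bound.

(b) Choose the two sets as follows. On the Line, take the first and last $\lceil m/4\rceil$ machines. On the Circle, take two opposite arcs of $\lceil m/8\rceil$ machines. On the Star, take two disjoint sets of $\lfloor(m-1)/2\rfloor$ leaves. The last two cases have $m\ge3$.

In each case $p_0\ge p/8$ and $D/4\le D_0\le D$, and at most $4m/D$ edges leave the two sets. Hence $B\le Cmn(L+1)\log n$.

Inequality \eqref{nec} excludes $L=0$, so $R^*\gtrsim D$. This is the claimed lower bound when $p\le n^{1/4}$. When $p>n^{1/4}$, we have $p_0\ge C(L+1)^3$ and
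$$\log(1/\rho_*)\lesssim\log(2+mn\log^8n/p^2).$$
The lower bound then follows from \eqref{nec}, because $mn/p^2=n/(pq)$.

On the Line and the Circle, $D\asymp m$, so the upper bound is Theorem~\ref{th2}. On the Star, take $V$ block diagonal. In steps 1 and 3, each leaf then sends only $q$ words per row. The hub performs the $p$-dimensional computations and returns $\theta$ and $\tilde H^{-1}\tilde g^{(t)}$. The iterates are unchanged, and the number of rounds is $O(T+bp/m)$. The proof of Theorem~\ref{th2} now applies with $m$ in place of $D$ in the choice of $b$ and in the case distinction.
\end{proof}

\end{document}
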